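\documentclass[preprint,11pt]{elsarticle}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{longtable}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\SE}{\mathrm{SE}_2(3)}
\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\skewmat}[1]{[#1]_\times}

\begin{document}

\begin{frontmatter}

\title{Order-optimal linearization of matched-control relative motion about thrusting spacecraft on $\mathrm{SE}_2(3)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Condie, Woodbury, and Goppert linearized the relative motion of thrusting spacecraft in the nine logarithmic coordinates of $\SE$, leaving a gravity residual proportional to attitude error times separation. We determine how small the residual can be made with any number of states. The models considered have a bounded system matrix that is independent of the error. Their states are arbitrary $C^1$ functions of the invariant error, one of which is a fixed translational coordinate. For two-body gravity, matched control, small separation, and thrust coupling no larger than the tidal scale, the least worst-case residual of an $m$-state model is, up to constants, the $(m+1)$th largest of an explicit list of weights. Weighted quaternion monomials attain it. In this class, fifteen states remove the attitude-induced residual and fourteen cannot. When the attitude range is fixed and thrust scales with separation, residuals of second, third, and fourth order need exactly $15$, $115$, and $559$ states. The same monomials give two-impulse planners of every order, with gains computed once per maneuver plan. For nondegenerate transfers below an explicit excursion threshold, we bound their terminal error on the nonlinear dynamics, for any attitude error and any known control mismatch.
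\end{abstract}

\end{frontmatter}

\section*{Nomenclature}

\noindent\begin{longtable}{@{}l @{\quad=\quad} p{0.68\textwidth}@{}}
$a,\,\omega$ & body-frame acceleration and angular velocity; a bar marks the chief \\
$d,\,s,\,u$ & bounds on translational error, on $\sin(\theta/2)$, and on thrust \\
$E$ & attitude deviation $\eta_R-I$ \\
$G,\,G_I$ & gravity gradient in the chief's frame and in the inertial frame \\
$m,\,L,\,\delta$ & dimension, gain, and residual of a linear model \\
$(q_0,q)$ & unit quaternion of $\eta_R$ \\
$w_{\alpha\beta},\,z_{\alpha\beta}$ & weights and weighted monomials \\
$x=(\eta_p,\eta_v)$ & translational error in the chief's frame \\
$y$ & position of the chief resolved in its own frame \\
$\zeta$ & translational coordinate carried by a model \\
$\eta,\,\xi$ & invariant error and its logarithmic coordinates \\
$\theta$ & rotation angle of $\eta_R$ \\
$\Lambda,\,\Lambda_v$ & dimensionless response bounds of the reference arc \\
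$\rho$ & inertial relative position \\
$\tau_N$ & tail of the scalar majorant series \\
\end{longtable}
\setcounter{table}{0}

\section{Introduction}
\label{sec:intro}

Onboard rendezvous guidance relies on linear models of relative motion, because one transition matrix can then serve every navigation update. The Hill--Clohessy--Wiltshire equations~\cite{cw}, the Yamanaka--Ankersen solution~\cite{ya}, and the models surveyed in~\cite{sullivan} supply such matrices for a coasting chief. Exact orbit-pair coordinates are also available for Keplerian motion~\cite{peters}. Body-fixed thrust changes the problem, since the relative attitude then drives the relative translation.

Lie group methods are well suited to this coupling. Group-affine systems have linear error dynamics in logarithmic coordinates~\cite{barrau}. Woodbury et al.~\cite{woodbury} wrote thrusting orbital motion on $\SE$ and bounded the gravity term that breaks this linearity. Condie, Woodbury, and Goppert~\cite[Theorem~1]{cwg} then linearized that term. Their residual has a part quadratic in the separation and a part $\delta_{\mathrm{att}}$ proportional to attitude error times separation. The latter limits the accuracy of their planner. They observe that a Cartesian linearization has instead a residual quadratic in the attitude error. They raise the question of which coordinates are best, and list the removal of $\delta_{\mathrm{att}}$ as future work.

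A second line of work gains accuracy by adding states. Carleman linearization~\cite{carleman,krener} adds monomials and has explicit truncation bounds~\cite{forets}. In astrodynamics the same idea underlies state transition tensors~\cite{park}, monomial guidance~\cite{burnett}, and tensor-norm estimates of miss distance~\cite{kulik}. Inertial navigation exploits the linearity of the kinematics in the rotation matrix, both in preintegration~\cite{lupton} and in observer design~\cite{berkane}. Recent work on Koopman models gives Lie-algebraic conditions for exact bilinear embeddings~\cite{katayama}, and counts the states that must be added to a given quadrotor dictionary to make its thrust channel exact~\cite{quadrotor}. We know of no earlier lower bound on the orbital residual that holds over all choices of additional states.

This paper proves such a bound and matches it. The contributions are as follows.
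\begin{enumerate}
\item \textit{Removal of the attitude-induced residual} (Theorem~\ref{thm:fifteen}). With six more states, $\delta_{\mathrm{att}}$ and the control mismatch residuals of~\cite{cwg} vanish, while the system matrix remains independent of the error. This step is elementary.

\item \textit{The optimal residual in every dimension} (Theorem~\ref{thm:main}). This is the main result. For matched control, small separation, and thrust coupling no larger than the tidal scale, we find the least worst-case residual of an $m$-state model up to constants. The lower bound covers every model with a bounded system matrix whose states are $C^1$ functions of the invariant error and include a fixed translational coordinate.

\item \textit{Exact dimension thresholds} (Corollaries~\ref{cor:small} and~\ref{cor:order}). In that class, the better of the logarithmic and Cartesian models is order-optimal from nine to fourteen states, and the first gain comes at fifteen. For a fixed attitude range and thrust proportional to separation, we give the exact dimension needed for each order of accuracy.

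\item \textit{Two-impulse planning with a terminal guarantee} (Theorem~\ref{thm:planner}). For nondegenerate transfers below an explicit excursion threshold, planners with precomputed gains have a miss distance bounded by a quantity that decays geometrically with their order. The attitude error and the known control mismatch are otherwise unrestricted.
\end{enumerate}

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:gravity} derives the fifteen-state system. Section~\ref{sec:optimal} proves the matching bounds. Section~\ref{sec:planning} treats planning, Section~\ref{sec:numbers} evaluates its guarantees, and Section~\ref{sec:conclusions} closes with open questions.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Equations of Motion and Tracking Error}

Vector norms are Euclidean and matrix norms are spectral. The deputy $X=(R,v,p)\in\SE$ obeys
\begin{equation}
\dot p=v,\qquad \dot v=Ra+g(p),\qquad \dot R=R\skewmat{\omega},\qquad g(p)=-\mu p/\|p\|^3 ,
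\label{eq:eom}
\end{equation}
where $\skewmat{\omega}$ is the cross-product matrix and the inputs are piecewise continuous. The chief $\bar X$ obeys the same equations with barred quantities. With $\rho=p-\bar p$, the invariant error $\eta=\bar X^{-1}X$ has blocks
\begin{equation}
\eta_p=\bar R^\top\rho,\qquad \eta_v=\bar R^\top(v-\bar v),\qquad \eta_R=\bar R^\top R .
\label{eq:eta}
\end{equation}
We write $x=(\eta_p,\eta_v)\in\R^6$, $E=\eta_R-I$, and $y=\bar R^\top\bar p$. The gravity gradients are $G=Dg(y)$ and $G_I=Dg(\bar p)$. Both are symmetric, with eigenvalues $\mu\|y\|^{-3}\{2,-1,-1\}$. Control is \emph{matched} when $a=\bar a$ and $\omega=\bar\omega$.

Let $(q_0,q)$, with $q_0\ge0$, be the unit quaternion of $\eta_R$, so that $\|q\|=\sin(\theta/2)$. Then
\begin{equation}
E=2q_0\skewmat{q}+2\bigl(qq^\top-\|q\|^2I\bigr),\qquad \|E\|=2\|q\|,
\label{eq:Eq}
\end{equation}
and conversely
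\begin{equation}
4q_0\skewmat{q}=E-E^\top,\qquad 4qq^\top=E+E^\top-(\operatorname{tr}E)I .
\label{eq:qE}
\end{equation}
For $\theta<\pi$ we use $(x,q)$ as coordinates of $\eta$.

\subsection{The Log-Coordinate Linearization}

Let $\xi=(\xi_p,\xi_v,\xi_R)$ be the logarithmic coordinates of $\eta$. Then $\eta_p=J_\ell(\xi_R)\xi_p$, where $J_\ell$ is the left Jacobian of $\SO$, and $\|\eta_p\|\le\|\xi_p\|\le\frac\pi2\|\eta_p\|$. The result to be improved is the following.

\begin{proposition}[{\cite[Proposition~1 and Theorem~1]{cwg}}]
\label{prop:cwg}
Assume matched control, $0<\theta<\pi$, and $\|\rho\|<r=\|\bar p\|$. Let $\varphi$ be the angle between $\xi_R$ and $y$. Then
\[
\dot\xi=
\begin{bmatrix}
-\skewmat{\omega}&I&0\\ G&-\skewmat{\omega}&-\skewmat{a}\\ 0&0&-\skewmat{\omega}
\end{bmatrix}\xi+\delta_{\mathrm{att}}+\delta_{\mathrm{grav}},
\]
where
\begin{align*}
\|\delta_{\mathrm{att}}\|&\le\frac{3\mu}{r^3}\Bigl[\sin\tfrac\theta2\,\sin\varphi+\frac{\theta-\sin\theta}{4\sin(\theta/2)}\,|\sin2\varphi|\Bigr]\|\xi_p\|,\\
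\|\delta_{\mathrm{grav}}\|&\le\frac{\theta/2}{\sin(\theta/2)}\cdot\frac{\mu\|\rho\|^2(3r-2\|\rho\|)}{r^3(r-\|\rho\|)^2}.
\end{align*}
\end{proposition}

\section{Gravity Linearization without an Attitude Residual}
\label{sec:gravity}

This section bounds every term of the gravity series and then removes $\delta_{\mathrm{att}}$.

\subsection{Gravity Series}

Let $g_j(y)=D^jg(y)/j!$, a symmetric $j$-linear map, and let $f(y,e)=g(y+e)-g(y)-Dg(y)e$. The next lemma is a form of the classical multipole expansion.

\begin{lemma}[Gravity coefficients]
\label{lem:series}
For $y\ne0$ and $j\ge1$,
\begin{equation}
\|g_j(y)[e_1,\dots,e_j]\|\le\frac{(j+1)\mu}{\|y\|^{j+2}}\,\|e_1\|\cdots\|e_j\| .
\label{eq:gj}
\end{equation}
For $\|e\|<\|y\|$, one has $f(y,e)=\sum_{j\ge2}g_j(y)[e,\dots,e]$.
\end{lemma}

\begin{proof}
We have $g=\nabla V$ with $V(y)=\mu/\|y\|$. The generating function of the Legendre polynomials $P_k$ gives, for $\|e\|<\|y\|$,
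\begin{equation}
V(y+e)=\sum_{k\ge0}V_{k,y}(e),\qquad
V_{k,y}(e)=\frac{\mu\|e\|^k}{\|y\|^{k+1}}\,P_k\Bigl(-\frac{y^\top e}{\|y\|\|e\|}\Bigr).
\label{eq:legendre}
\end{equation}
Here $V_{k,y}(e)=D^kV(y)[e,\dots,e]/k!$, and $|P_k|\le1$ on $[-1,1]$. By Banach's theorem~\cite{banach}, a symmetric multilinear form on a Euclidean space attains its norm with all arguments equal. Hence $\|D^kV(y)\|\le k!\,\mu/\|y\|^{k+1}$, and $k=j+1$ gives~\eqref{eq:gj}. This bound also justifies differentiating~\eqref{eq:legendre} term by term.
\end{proof}

\subsection{Fifteen-State Error System}

As in the navigation literature~\cite{lupton,berkane}, we use the fact that~\eqref{eq:eom} is linear in the rotation matrix.

\begin{theorem}[Linearization that is exact in attitude]
\label{thm:fifteen}
For any inputs, any $\eta_R\in\SO$, and $\|\rho\|<r=\|\bar p\|$, the state $(x,E)\in\R^{15}$ satisfies
\begin{subequations}
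\label{eq:fifteen}
\begin{align}
\dot\eta_p&=\eta_v-\skewmat{\bar\omega}\eta_p,\\
\dot\eta_v&=G\eta_p-\skewmat{\bar\omega}\eta_v+Ea+(a-\bar a)+f(y,\eta_p),\\
\dot E&=E\skewmat{\omega}-\skewmat{\bar\omega}E+\skewmat{\omega-\bar\omega}.
\end{align}
\end{subequations}
Every term except $f$ is affine in the state, with coefficients independent of the error. Moreover,
\begin{equation}
\|f(y,\eta_p)\|\le\frac{\mu\|\rho\|^2(3r-2\|\rho\|)}{r^3(r-\|\rho\|)^2},
\label{eq:fbound}
\end{equation}
with equality when $\rho$ points toward the attracting center.
\end{theorem}

\begin{proof}
Differentiate~\eqref{eq:eta} using~\eqref{eq:eom}. The thrust contributes $\eta_Ra-\bar a=Ea+(a-\bar a)$ to $\dot\eta_v$. Since $g$ commutes with rotations, gravity contributes $g(y+\eta_p)-g(y)$. Also $\dot\eta_R=\eta_R\skewmat{\omega}-\skewmat{\bar\omega}\eta_R$. This proves~\eqref{eq:fifteen}.

Summing~\eqref{eq:gj} over $j\ge2$ gives~\eqref{eq:fbound}, which is also~\cite[Lemma~3]{cwg}. For an inward radial displacement, $\|f\|=\mu(r-\|\rho\|)^{-2}-\mu r^{-2}-2\mu\|\rho\|r^{-3}$, and this equals the bound.
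\end{proof}

\begin{remark}[Reuse of the transition matrix]
In~\cite[Remark~8]{cwg}, keeping the Cartesian thrust forcing exact is said to require a new integration for each attitude estimate. Theorem~\ref{thm:fifteen} avoids this, because one $15\times15$ transition matrix serves all attitudes.
\end{remark}

\section{Optimal Residual for a Given State Dimension}
\label{sec:optimal}

We now ask whether fewer than fifteen states would do, and what further states can gain. Throughout this section control is matched and units are chosen so that $\mu=1$. The chief's position $y$ ranges over a fixed closed ball $\mathcal B\subset\{\|y\|\ge1\}$ of positive radius, which may be arbitrarily small.

\subsection{Problem Statement}
\label{sec:problem}

By~\eqref{eq:fifteen}, the error follows the vector field $\mathcal X_{y,a,\omega}$ given by
\begin{equation}
\dot\eta_p=\eta_v-\omega\times\eta_p,\quad
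\dot\eta_v=g(y+\eta_p)-g(y)-\omega\times\eta_v+Ea,\quad
\dot q=-\omega\times q,
\label{eq:field}
\end{equation}
with $q_0$ constant. An \emph{envelope} is a triple $(d,s,u)$ with $0<d\le\frac12$, $0<s<1$, and $0<u\le1$. It specifies the set of errors
\[
\mathcal D(d,s)=\{(x,q):\|x\|\le d,\ \|q\|\le s\}
\]
and the admissible data $y\in\mathcal B$, $\|a\|\le u$, $\|\omega\|\le1$. The ratio $us/d$ compares thrust coupling with tidal acceleration. It plays the role of the coupling ratio $\kappa$ of~\cite{cwg}.

A \emph{translational coordinate} is a smooth function $\zeta(x,q)$ on $\R^6\times\{\|q\|<1\}$ with $\nabla_x\zeta(0,0)\ne0$. Any component of $\eta_p$ or of $\xi_p$ is an example.

An \emph{$m$-state model with gain $L$ and residual $\delta$} is a $C^1$ map $z$ from a neighborhood of $\mathcal D(d,s)$ to $\R^m$ with the following property. For each admissible $(y,a,\omega)$ there are a matrix $A$ with $\|A\|\le L$ and a vector $A_0$ such that
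\begin{equation}
\|\mathcal X_{y,a,\omega}\,z-Az-A_0\|\le\delta\qquad\text{on }\mathcal D(d,s).
\label{eq:model}
\end{equation}
Here $\mathcal X z$ is the derivative of $z$ along $\mathcal X$. The model \emph{carries} $\zeta$ if its first component is $\zeta$. Its other components are arbitrary and may depend on the envelope.

Proposition~\ref{prop:cwg} and Theorem~\ref{thm:fifteen} are both statements of the form~\eqref{eq:model}. Fixing $\zeta$ and $L$ prevents the residual from being reduced by a mere rescaling of the states.

\subsection{Weighted Quaternion Monomials}

For multi-indices $\alpha\in\mathbb N_0^6$ and $\beta\in\mathbb N_0^3$, let $\psi_\beta=q^\beta$ if $|\beta|$ is even and $\psi_\beta=q_0q^\beta$ if $|\beta|$ is odd. Each $\psi_\beta$ is even in the quaternion, so it is defined on all of $\SO$. Set
\begin{equation}
z_{\alpha\beta}=u^{\lceil|\beta|/2\rceil}x^\alpha\psi_\beta,\qquad
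w_{\alpha\beta}=d^{|\alpha|}u^{\lceil|\beta|/2\rceil}s^{|\beta|},\qquad
\deg(\alpha,\beta)=|\alpha|+\lceil|\beta|/2\rceil .
\label{eq:weights}
\end{equation}
Then $|z_{\alpha\beta}|\le w_{\alpha\beta}$ on $\mathcal D(d,s)$. If $us\le d$, then also
\begin{equation}
w_{\alpha\beta}\le d^{|\alpha|}(us)^{\lceil|\beta|/2\rceil}\le d^{\deg(\alpha,\beta)} .
\label{eq:wdeg}
\end{equation}
In that case we list the nonconstant monomials by nonincreasing weight, starting with $x_1,\dots,x_6$, and denote their weights by $w_1\ge w_2\ge\cdots$. The fifteen monomials of degree one have weights $d$ (six times), $us$ (three times), and $us^2$ (six times).

\begin{lemma}[Algebra of the monomials]
\label{lem:monomials}
\begin{enumerate}
\item[(a)] There is a homogeneous polynomial $\pi_{\alpha\beta}$ of degree $\deg(\alpha,\beta)$ on $\R^6\times\R^{3\times3}$, independent of the envelope, such that $z_{\alpha\beta}=\pi_{\alpha\beta}(x,uE)$.
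\item[(b)] The product of $z_{\alpha\beta}$ with an entry of $uE$ is a linear combination of nonconstant monomials $z_{\alpha\beta'}$ of degree at most $\deg(\alpha,\beta)+1$. The coefficients are bounded by an absolute constant.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\psi_\beta$ is a product of $\lceil|\beta|/2\rceil$ factors of the form $q_0q_i$ or $q_iq_j$. Each factor is linear in $E$ by~\eqref{eq:qE}, which proves (a).

By~\eqref{eq:Eq}, each entry of $uE$ is a fixed combination of the $z_{0\gamma}$ with $|\gamma|\in\{1,2\}$. If $|\beta|$ or $|\gamma|$ is even, then $z_{\alpha\beta}z_{0\gamma}=z_{\alpha,\beta+\gamma}$. If both are odd, then $q_0^2=1-\|q\|^2$ gives
\[
z_{\alpha\beta}z_{0\gamma}=u\,z_{\alpha,\beta+\gamma}-\sum_{i=1}^3z_{\alpha,\beta+\gamma+2\mathbf e_i},
\]
where $\mathbf e_i$ is the $i$th coordinate vector. Since $u\le1$, this proves (b).
\end{proof}

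\subsection{Polynomials Generated by the Flow}

Treat $M=uE$ as a free variable in $\R^{3\times3}$. For $\omega=0$ and $a=ub$, the field~\eqref{eq:field} becomes
\begin{equation}
Y_{y,b}=\eta_v\cdot\nabla_{\eta_p}+\bigl(g(y+\eta_p)-g(y)+Mb\bigr)\cdot\nabla_{\eta_v},\qquad y\in\mathcal B,\quad\|b\|\le1 .
\label{eq:Y}
\end{equation}
These fields are analytic near $(x,M)=0$, vanish there, and do not depend on the envelope. A \emph{switched flow} is a finite composition of their forward flows, and is defined near the origin. The next lemma is the key to the lower bound. It produces any polynomial without constant term from one function observed along switched flows.

\begin{lemma}[Generation of polynomials]
\label{lem:generation}
Let $K\ge1$ and $i\in\{1,\dots,6\}$. Let $\pi(x,M)$ be a polynomial of degree at most $K$ with $\pi(0)=0$. There are finitely many switched flows $\phi_j$ and real numbers $\lambda_j$ such that, for every polynomial $h$ of degree at most $K$ in $x$ alone,
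\begin{equation}
\sum_j\lambda_j\,h\circ\phi_j=\partial_{x_i}h(0)\,\pi+O\bigl((\|x\|+\|M\|)^{K+1}\bigr).
\label{eq:generation}
\end{equation}
\end{lemma}

\begin{proof}
\emph{Reduction to an operator algebra.} Let $\mathcal J$ be the finite-dimensional space of polynomials in $(x,M)$ modulo terms of degree greater than $K$. The fields~\eqref{eq:Y} act on $\mathcal J$ because they vanish at the origin. Let $\mathfrak A$ be the unital associative algebra of operators that they generate.

Composition with the time-$t$ flow of $Y=Y_{y,b}$ acts on $\mathcal J$ as $e^{tY}$. The span of all products of these operators, with $t\ge0$, is a finite-dimensional algebra and hence is closed. It contains $Y=\lim_{t\downarrow0}(e^{tY}-I)/t$, so it contains $\mathfrak A$.

Call $\pi\in\mathcal J$ \emph{attainable} if some $\Theta\in\mathfrak A$ satisfies $\Theta h=\partial_{x_i}h(0)\,\pi$ for all $h$ depending on $x$ alone. The attainable elements form an $\mathfrak A$-invariant subspace. It suffices to show that it contains every monomial of degree between $1$ and $K$.

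\emph{Separation of the generators.} Define
\[
D=\eta_v\cdot\nabla_{\eta_p},\qquad
N_{k,y}=\nabla V_{k,y}(\eta_p)\cdot\nabla_{\eta_v},\qquad
B_b=(Mb)\cdot\nabla_{\eta_v}.
\]
By~\eqref{eq:legendre}, $Y_{y,b}=D+\sum_{k=2}^{K+1}N_{k,y}+B_b$ on $\mathcal J$. Thus $B_b=Y_{y,b}-Y_{y,0}\in\mathfrak A$.

The operator $Y_{y,0}$ depends analytically on $y$ in the connected set $\R^3\setminus\{0\}$. It lies in the subspace $\mathfrak A$ for $y\in\mathcal B$, and therefore for every $y\ne0$. For $t>0$,
\[
Y_{ty,0}=D+\sum_{k=2}^{K+1}t^{-k-1}N_{k,y}.
\]
Distinct powers of $t$ are linearly independent, so $D$ and all the $N_{k,y}$ lie in $\mathfrak A$.

\emph{Polynomials in $x$.} Let $\mathcal H_k$ be the space of homogeneous polynomials of degree $k$ in $x$. From $D,N_{2,y}\in\mathfrak A$, \ref{app:symplectic} derives the following fact:
\begin{equation}
\text{any linear maps $\mathcal H_k\to\mathcal H_k$, $0\le k\le K$, are the restrictions of one element of $\mathfrak A$.}
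\label{eq:density}
\end{equation}
Choose the zero map for $k\ne1$, and the map $h\mapsto\partial_{x_i}h(0)\,\eta_{v,j}$ for $k=1$. This shows that each $\eta_{v,j}$ is attainable. Hence so is $N_{k+1,y}\,\eta_{v,j}=\partial_jV_{k+1,y}(\eta_p)\in\mathcal H_k$ for $1\le k\le K$. This polynomial is nonzero for some $j$. By~\eqref{eq:density}, all of $\mathcal H_k$ is attainable.

\emph{Factors of $M$.} We show by induction on $|\gamma|$ that $M^\gamma\mathcal H_k$ is attainable whenever $1\le|\gamma|+k\le K$, where $M^\gamma$ is a monomial in the entries of $M$. The case $\gamma=0$ was just proved. Suppose $|\gamma|+1+k\le K$. By induction $M^\gamma\eta_{v,j}^{k+1}$ is attainable, and hence so is
\[
B_{\mathbf e_l}\bigl(M^\gamma\eta_{v,j}^{k+1}\bigr)=(k+1)\,M_{jl}M^\gamma\,\eta_{v,j}^{k}.
\]
Every element of $\mathfrak A$ commutes with multiplication by the entries of $M$. Applying~\eqref{eq:density} therefore gives all of $M_{jl}M^\gamma\mathcal H_k$.
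\end{proof}

\subsection{Matching Residual Bounds}

\begin{theorem}[Optimal residual of an $m$-state model]
\label{thm:main}
Let $m\ge1$, assume matched control, and consider envelopes with $us\le d$.
\begin{enumerate}
\item[(i)] The first $m$ monomials form a model that carries $x_1$ and has gain $C_m$ and residual $C_mw_{m+1}$, where $C_m$ depends only on $m$.
\item[(ii)] Let $\zeta$ be a translational coordinate and let $L>0$. There are $c,d_0>0$, depending only on $m$, $L$, $\zeta$, and $\mathcal B$, with the following property. If $d\le d_0$, every $m$-state model that carries $\zeta$ and has gain $L$ and residual $\delta$ satisfies
\begin{equation}
\delta\ge c\,w_{m+1}.
\label{eq:lower}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Reduction to finitely many monomials.} Put $K=m+1$. The monomials $x_1,x_1^2,\dots,x_1^K$ have weight at least $d^K$, so
\begin{equation}
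w_{m+1}\ge d^K .
\label{eq:wlow}
\end{equation}
By~\eqref{eq:wdeg}, the first $m+1$ monomials have indices in the finite set $\mathcal I=\{(\alpha,\beta):1\le\deg(\alpha,\beta)\le K\}$. This set does not depend on the envelope.

\emph{Upper bound.} Differentiate one of the first $m$ monomials along~\eqref{eq:field}. Replace $g(y+\eta_p)-g(y)$ by its Taylor polynomial of degree $K$. By Lemma~\ref{lem:series} and~\eqref{eq:wlow}, this changes the derivative by $O(d^{K+1})=O(w_{m+1})$.

The remaining expression is a combination of nonconstant monomials of degree at most $2K$, with coefficients bounded in terms of $m$. Indeed, the kinematic and gravity terms act only on the factor $x^\alpha$. The rotation terms preserve $|\alpha|$ and $|\beta|$. The thrust term is covered by Lemma~\ref{lem:monomials}(b), since $Ea=(uE)(a/u)$ and $\|a/u\|\le1$.

Place the coefficients of the first $m$ monomials in $A$. Each of the boundedly many other monomials has absolute value at most $w_{m+1}$ on $\mathcal D(d,s)$. This proves (i).

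\emph{Choice of flows.} In the rest of the proof, all constants depend only on $m$, $L$, $\zeta$, and $\mathcal B$. Choose $i$ such that $\chi(q):=\partial_{x_i}\zeta(0,q)$ is nonzero at $q=0$. For each $\iota\in\mathcal I$, apply Lemma~\ref{lem:generation} to $\pi_\iota$. This gives finitely many switched flows $\phi_j$ and coefficients $\lambda_{\iota j}$, none of which depends on the envelope.

The origin is an equilibrium of each field. Hence, for $(x,M)$ near the origin, the whole path of each $\phi_j$ has norm at most $C_1(\|x\|+\|M\|)$. If $(x,q)\in\mathcal D':=\mathcal D(\varrho d,\varrho s)$ and $M=uE$, then
\[
\|x\|+\|M\|\le\varrho d+2\varrho us\le3\varrho d .
\]
We can therefore fix $\varrho\in(0,\frac12]$, independent of the envelope, such that all these paths exist and remain in $\mathcal D(d,s)$ when $q$ is held constant. Decreasing $\varrho$, we also arrange that $|\chi(q)|\ge|\chi(0)|/2$ for $\|q\|\le\varrho$.

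Let $\zeta_j(x,q)$ be the value of $\zeta$ at the end of the $j$th path. Apply~\eqref{eq:generation} to the Taylor polynomial of degree $K$ of $\zeta(\cdot,q)$. Its coefficients and its remainder constant are bounded uniformly for $\|q\|\le\frac12$. By Lemma~\ref{lem:monomials}(a),
\begin{equation}
\sum_j\lambda_{\iota j}\,\zeta_j=\chi\,z_\iota+O(d^{K+1})\qquad\text{on }\mathcal D' .
\label{eq:step1}
\end{equation}

\emph{Use of the model.} Let $z$ be a model as in (ii). Each path is a concatenation of integral curves of admissible fields $\mathcal X_{y,ub,0}$. Along it, $\dot z=Az+A_0$ up to an error of norm at most $\delta$. The piecewise constant coefficients $A$ and $A_0$ do not depend on the starting point.

If the path has duration $t_j$, variation of constants shows that the final value of $z$ is within $t_je^{Lt_j}\delta$ of a fixed affine function of its initial value. Since the first component of $z$ is $\zeta$, each $\zeta_j$ is within $O(\delta)$ of an affine function of $z$ on $\mathcal D'$.

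Insert this in~\eqref{eq:step1}, subtract the same relation at $(x,q)=(0,0)$, and divide by $\chi$. We obtain vectors $\ell_\iota\in\R^m$ such that
\begin{equation}
\sup_{\mathcal D'}\,\Bigl|z_\iota-\frac{\ell_\iota^\top\bigl(z-z(0,0)\bigr)}{\chi}\Bigr|\le C_2\bigl(\delta+d^{K+1}\bigr),\qquad\iota\in\mathcal I .
\label{eq:step2}
\end{equation}
All the approximating functions in~\eqref{eq:step2} lie in one vector space of dimension at most $m$.

\emph{Uniform independence.} Substitute $x=d\tilde x$ and $q=s\tilde q$. Then $\mathcal D'$ becomes the fixed set $\Omega=\{\|\tilde x\|\le\varrho,\ \|\tilde q\|\le\varrho\}$, and
\[
\frac{z_{\alpha\beta}}{w_{\alpha\beta}}=
\begin{cases}
\tilde x^\alpha\tilde q^\beta,&|\beta|\text{ even},\\
\tilde x^\alpha\tilde q^\beta\sqrt{1-s^2\|\tilde q\|^2},&|\beta|\text{ odd}.
\end{cases}
\]
For each $s\in[0,1]$, the functions on the right are linearly independent on $\Omega$. To see this, split a vanishing combination into its even and odd parts in $\tilde q$, and cancel the positive square root from the odd part.

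Their Gram matrix in $L^2(\Omega)$, indexed by $\mathcal I$, is thus positive definite and continuous in $s\in[0,1]$. By compactness there is $c_1>0$ such that
\begin{equation}
\sup_{\mathcal D'}\,\Bigl|\sum_{\iota\in\mathcal I}\nu_\iota\,\frac{z_\iota}{w_\iota}\Bigr|\ge c_1\qquad\text{whenever }\sum_\iota|\nu_\iota|=1 .
\label{eq:step3}
\end{equation}

\emph{Dimension count.} We finish with the standard argument for $n$-widths~\cite{pinkus}. Divide~\eqref{eq:step2} by $w_\iota$ for each of the first $m+1$ monomials, for which $w_\iota\ge w_{m+1}$. The resulting $m+1$ approximating functions are linearly dependent. Choose a relation among them with $\sum|\nu_\iota|=1$. Then~\eqref{eq:step3} and~\eqref{eq:wlow} give
\[
c_1\le\frac{C_2(\delta+d^{K+1})}{w_{m+1}}\le\frac{C_2\,\delta}{w_{m+1}}+C_2\,d .
\]
Taking $c=d_0=c_1/(2C_2)$ proves~\eqref{eq:lower}.
\end{proof}

\subsection{Special Cases}

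From nine to twenty-six states, the restriction $us\le d$ can be dropped.

\begin{corollary}[Nine to twenty-six states]
\label{cor:small}
Fix $\zeta$ and $L$. There are $c,d_0>0$ such that, on every envelope with $d\le d_0$, every $m$-state model that carries $\zeta$ and has gain $L$ has residual
\begin{equation}
\delta\ge
\begin{cases}
c\,\bigl(d^2+\min\{sd,\ us^2\}\bigr),&9\le m\le14,\\
c\,d^2,&15\le m\le26.
\end{cases}
\label{eq:small}
\end{equation}
Both orders are attained with an absolute bound on the gain. The first is attained by the logarithmic model when $us\ge d$ and by a nine-state Cartesian model when $us\le d$. The second is attained by Theorem~\ref{thm:fifteen}.
\end{corollary}

\begin{proof}
\emph{Lower bounds.} A model for $(d,s,u)$ is also a model for $(d,s,u')$, where $u'=\min\{u,d/s\}$. Theorem~\ref{thm:main}(ii) applies to the latter envelope. The $27$ monomials of degree one or two in $x$ alone have weight at least $d^2$, so $w_{m+1}\ge d^2$ for $m\le26$. The $15$ monomials of degree one have weight at least $u's^2=\min\{us^2,sd\}$, so $w_{m+1}\ge u's^2$ for $m\le14$.

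\emph{Upper bounds.} The inequalities $\theta-\sin\theta\le\theta^3/6$ and $\theta\le\pi\sin(\theta/2)$ show that the residual in Proposition~\ref{prop:cwg} is $O(sd+d^2)$. By~\eqref{eq:Eq} and~\eqref{eq:field}, the nine states $(x,q_0q)$ have residual $O(us^2+d^2)$. Theorem~\ref{thm:fifteen} gives $O(d^2)$. Unused states are set to zero.
\end{proof}

Thus the tradeoff between logarithmic and Cartesian coordinates found in~\cite{cwg} holds for every model in this class with at most fourteen states.

\begin{corollary}[Dimension required for each order]
\label{cor:order}
Fix $s\in(0,1)$ and $N\ge1$, and let $u=d\to0$. Define
\begin{equation}
m_N=\sum_{k=0}^N\binom{k+5}{5}\binom{2N-2k+3}{3}-1,
\label{eq:mN}
\end{equation}
so that $m_1=15$, $m_2=115$, and $m_3=559$. There are $m_N$-state models that carry $x_1$ and have bounded gain and residual $O(d^{N+1})$. If $m<m_N$, no family of $m$-state models with bounded gain and a fixed translational coordinate has residual $o(d^N)$.
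\end{corollary}

\begin{proof}
There are $\binom{k+5}{5}$ indices $\alpha$ with $|\alpha|=k$, and $\binom{2N-2k+3}{3}$ indices $\beta$ with $|\beta|\le2(N-k)$. Hence $m_N$ counts the nonconstant monomials of degree at most $N$. Their weights are at least $s^{2N}d^N$, while all other weights are at most $d^{N+1}$. The two claims follow from the two parts of Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}[Scope of the lower bound]
\label{rem:scope}
Like Proposition~\ref{prop:cwg}, Theorem~\ref{thm:main} concerns the pointwise residual. Every admissible choice of $(y,a,\omega,\eta)$ is an instantaneous configuration of two spacecraft. The switched flows serve only to combine these pointwise inequalities, and need not be flyable chief trajectories. The theorem gives no lower bound on the miss distance along a particular arc. It also does not cover states that depend on the chief's orbit as well as on $\eta$, such as relative orbital elements. Its constants are not explicit.
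\end{remark}

\section{Two-Impulse Planning with Terminal Error Bounds}
\label{sec:planning}

We return to physical units and allow control mismatch. Both input histories are assumed known on $[0,T]$. The planner is a perturbation series, as in tensor methods~\cite{park}. The expansion is in the translational excursion, so the attitude error need not be small.

\subsection{Problem Statement}

Let $0<r\le\min_{[0,T]}\|\bar p\|$ and $n^2=\mu/r^3$. Let $U$ solve $\dot U=U\skewmat{\omega}$ with $U(0)=I$. Between the impulses,
\begin{equation}
\ddot\rho=G_I\rho+F+f(\bar p,\rho),\qquad
F=Ra-\bar R\bar a=\bar R(0)\bigl(I+E(0)\bigr)Ua-\bar R\bar a .
\label{eq:inertial}
\end{equation}
We seek inertial impulses at times $0$ and $T$ that bring $\rho(T)$ and $\dot\rho(T^+)$ close to zero.

Let $\Phi_{pv}(t,t')$ solve $\partial_t^2\Phi_{pv}=G_I(t)\Phi_{pv}$, with $\Phi_{pv}=0$ and $\partial_t\Phi_{pv}=I$ at $t=t'$. The transfer is \emph{nondegenerate} if $\Phi_{pv}(T,0)$ is invertible. In that case define
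\[
(\mathcal K_0h)(t)=\int_0^t\Phi_{pv}(t,t')h(t')\,dt',\qquad
\mathcal K_1h=\mathcal K_0h-\Phi_{pv}(\cdot,0)\,\Phi_{pv}(T,0)^{-1}(\mathcal K_0h)(T).
\]
Both functions solve $\ddot\sigma=G_I\sigma+h$. The first has zero initial data, and the second vanishes at $0$ and $T$. With operator norms induced by the supremum norm, choose
\begin{equation}
\Lambda\ge n^2\max\{\|\mathcal K_0\|,\|\mathcal K_1\|\},\qquad
\Lambda_v\ge n\int_0^T\|\partial_t\Phi_{pv}(T,t')\|\,dt' .
\label{eq:Lambda}
\end{equation}

\subsection{Departure and Arrival Impulses}

Let $\sigma_1$ solve $\ddot\sigma_1=G_I\sigma_1+F$ with $\sigma_1(0)=\rho(0)$ and $\sigma_1(T)=0$. For $k\ge2$, set
\begin{equation}
f_k=\sum_{j=2}^k\ \sum_{k_1+\dots+k_j=k}g_j(\bar p)[\sigma_{k_1},\dots,\sigma_{k_j}],\qquad\sigma_k=\mathcal K_1f_k ,
\label{eq:recursion}
\end{equation}
where the $k_l$ are positive integers. With $\sigma^{(N)}=\sum_{k=1}^N\sigma_k$, the \emph{order-$N$ plan} is
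\begin{equation}
\delta v_0=\dot\sigma^{(N)}(0)-\dot\rho(0^-),\qquad\delta v_T=-\dot\sigma^{(N)}(T).
\label{eq:plan}
\end{equation}

We estimate its error by Cauchy's method of majorants. Put
\[
\Gamma(S)=\sum_{j\ge2}(j+1)S^j=\frac1{(1-S)^2}-1-2S,\qquad
S_*=1-\Bigl(\frac{2\Lambda}{1+2\Lambda}\Bigr)^{1/3},\qquad
\epsilon_*=S_*-\Lambda\Gamma(S_*).
\]
Define $c_1=1$ and
\begin{equation}
c_k=\Lambda\sum_{j=2}^k(j+1)\sum_{k_1+\dots+k_j=k}c_{k_1}\cdots c_{k_j},\qquad k\ge2 .
\label{eq:ck}
\end{equation}
In particular, $c_2=3\Lambda$ and $c_3=18\Lambda^2+4\Lambda$.

\begin{lemma}[Scalar majorant]
\label{lem:majorant}
One has $\epsilon_*>0$. For $0\le\epsilon\le\epsilon_*$, the series $S=\sum_{k\ge1}c_k\epsilon^k$ converges to the unique root of $S=\epsilon+\Lambda\Gamma(S)$ in $[0,S_*]$. Its tails satisfy
\begin{equation}
\tau_N:=\sum_{k>N}c_k\epsilon^k\le S_*\,(\epsilon/\epsilon_*)^{N+1}.
\label{eq:tail}
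\end{equation}
\end{lemma}

\begin{proof}
The derivative $\Gamma'$ is increasing and $\Lambda\Gamma'(S_*)=1$. Hence $S-\Lambda\Gamma(S)$ increases strictly from $0$ to $\epsilon_*$ on $[0,S_*]$.

By~\eqref{eq:ck}, the partial sums satisfy $S_{N+1}\le\epsilon+\Lambda\Gamma(S_N)$. Induction gives $S_N\le S_*$, so the series converges. Its sum solves the equation because nonnegative terms may be rearranged. Finally, $\tau_N\le(\epsilon/\epsilon_*)^{N+1}\sum_kc_k\epsilon_*^k$, which gives~\eqref{eq:tail}.
\end{proof}

\begin{theorem}[Terminal error of the order-$N$ plan]
\label{thm:planner}
Suppose that the transfer is nondegenerate and that $\|\sigma_1\|_\infty\le r\epsilon$ for some $\epsilon<\epsilon_*$. The initial attitude error and the known inputs are otherwise arbitrary. Then the following hold for every $N\ge1$.
\begin{enumerate}
\item[(i)] Under the plan~\eqref{eq:plan}, the solution of~\eqref{eq:eom} exists on $[0,T]$ and satisfies $\|\rho-\sigma^{(N)}\|_\infty\le r\tau_N$. At arrival,
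\begin{equation}
\|p(T)-\bar p(T)\|\le r\tau_N,\qquad
\|v(T^+)-\bar v(T)\|\le nr\,\frac{\Lambda_v}{\Lambda}\,\tau_N .
\label{eq:miss}
\end{equation}
\item[(ii)] The vectors $\dot\sigma^{(N)}(0)$ and $\dot\sigma^{(N)}(T)$ are linear combinations of the initial values of the monomials $\eta_p^\alpha\psi_\beta$, where $\alpha,\beta\in\mathbb N_0^3$ and $|\alpha|+\lceil|\beta|/2\rceil\le N$. The coefficients depend only on the reference arc and the inputs.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Size of the terms.} By Lemma~\ref{lem:series}, $\|g_j(\bar p(t))\|\le(j+1)n^2r^{1-j}$. Comparing~\eqref{eq:recursion} with~\eqref{eq:ck} gives $\|\sigma_k\|_\infty\le rc_k\epsilon^k$ by induction.

\emph{Size of the defect.} Let $e$ be continuous with $\|e\|_\infty\le r\tau_N$. Then $\|\sigma^{(N)}+e\|_\infty\le rS<r$. Define
\[
\mathcal R(e)=f\bigl(\bar p,\sigma^{(N)}+e\bigr)-\sum_{k=2}^Nf_k .
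\]
Expand the first term multilinearly in $\sigma_1,\dots,\sigma_N,e$. The norm bounds of the resulting terms sum to $n^2r\,\Gamma(S)=n^2r(S-\epsilon)/\Lambda$. The terms of $\sum_{k=2}^Nf_k$ form a subcollection, and their bounds sum to $n^2r(S_N-\epsilon)/\Lambda$ by~\eqref{eq:ck}. Summing the bounds of the remaining terms gives
\begin{equation}
\|\mathcal R(e)\|_\infty\le n^2r\,\tau_N/\Lambda .
\label{eq:defect}
\end{equation}

\emph{The true trajectory.} By~\eqref{eq:Lambda} and~\eqref{eq:defect}, the map $e\mapsto\mathcal K_0\mathcal R(e)$ preserves the closed ball of radius $r\tau_N$. The function $f(\bar p(t),\cdot)$ is Lipschitz on the ball of radius $rS$, uniformly in $t$. Since $\mathcal K_0$ is a Volterra operator with bounded kernel, some iterate of the map is a contraction. The map therefore has a fixed point $e$.

The function $\sigma^{(N)}+e$ solves~\eqref{eq:inertial}, and $e(0)=\dot e(0)=0$. By uniqueness it is the trajectory that follows the departure impulse. Hence $\rho(T)=e(T)$, and after the arrival impulse
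\[
\dot\rho(T^+)=\dot e(T)=\int_0^T\partial_t\Phi_{pv}(T,t')\,\mathcal R(e)(t')\,dt' .
\]
Together with~\eqref{eq:defect}, this proves (i).

\emph{Dependence on the initial error.} By~\eqref{eq:inertial}, $\sigma_1$ is affine in $(\eta_p(0),E(0))$. By~\eqref{eq:recursion}, $\sigma_k$ is then a polynomial of degree at most $k$ in these variables, with time-dependent coefficients fixed by the reference and the inputs. Repeated use of Lemma~\ref{lem:monomials}(b) with $u=1$ reduces it to the stated monomials.
\end{proof}

Counting the constant, part (ii) involves $13$ monomials for $N=1$ and $71$ for $N=2$. A new estimate of the initial error therefore requires only their evaluation and one matrix product per impulse.

\subsection{Closed-Form Constants}

For $nT<\pi$, the hypotheses of Theorem~\ref{thm:planner} can be checked without computing a transition matrix.

\begin{proposition}[Horizons below half a period]
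\label{prop:constants}
If $nT<\pi$, the transfer is nondegenerate for every reference arc with $\|\bar p\|\ge r$. One may take
\[
\Lambda=\max\Bigl\{\frac{\cosh(\sqrt2nT)-1}{2},\ \sec\frac{nT}{2}-1\Bigr\},\qquad
\Lambda_v=\frac{\sinh(\sqrt2nT)}{\sqrt2},
\]
and
\begin{equation}
\|\sigma_1(t)\|\le\frac{\sin n(T-t)}{\sin nT}\,\|\rho(0)\|+\Bigl(\sec\frac{nT}{2}-1\Bigr)\frac{\|F\|_\infty}{n^2}.
\label{eq:excursion}
\end{equation}
\end{proposition}

The proof is given in \ref{app:kernels}. Under matched control, $\theta$ is constant and $F=\bar REa$, so $\|F\|_\infty\le2\sin(\theta/2)\|a\|_\infty$.

\section{Numerical Evaluation of the Bounds}
\label{sec:numbers}

We evaluate~\eqref{eq:miss} on the matched-control scenarios S1--S4 of~\cite{cwg}, which have $\|\rho(0)\|\le113.6$~m and $\theta=5^\circ$. The values come from the closed-form bounds above. No new simulation is reported.

In low Earth orbit (LEO) we take $r=6850$~km, $T\le1420$~s, and $\Lambda=1.9$, which gives $\epsilon_*>0.039$. In geosynchronous orbit (GEO) we take $r=42160$~km, $T=5400$~s, and $\Lambda=0.08$, which gives $\epsilon_*>0.34$. These radii allow for the chief's own thrust. Since $\|Dg\|\le2n^2$ outside radius $r$, the chief stays within $\Lambda\|\bar a\|_\infty/n^2$ of its circular orbit. This is less than $16$~km in LEO and $2$~km in GEO.

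Table~\ref{tab:bounds} uses~\eqref{eq:excursion} for $r\epsilon$, the exact values of $c_2$ and $c_3$, and~\eqref{eq:tail} for $\tau_3$.

\begin{table}[ht]
\caption{Terminal position error under two-body gravity, m. The bounds are rounded up and hold for every attitude axis and thrust direction. The last two columns are the simulated errors of~\cite[Table~2]{cwg} for one nominal geometry.}
\label{tab:bounds}
\centering
\small
\begin{tabular}{lcccccc}
\hline\hline
& & & \multicolumn{2}{c}{Bound $r\tau_N$} & \multicolumn{2}{c}{Reported in~\cite{cwg}}\\
Case & $\|a\|$, m/s$^2$ & $r\epsilon$, m & $N=1$ & $N=2$ & Log & Cartesian\\
\hline
S1, LEO & $10^{-2}$ & $411$ & $0.15$ & $1.2\times10^{-4}$ & $9.02$ & $21.3$\\
S2, LEO & $10^{-4}$ & $117$ & $0.012$ & $2.6\times10^{-6}$ & $5.62$ & $0.215$\\
S3, GEO & $10^{-4}$ & $146$ & $1.3\times10^{-4}$ & $7.7\times10^{-10}$ & $0.523$ & $4.24$\\
S4, GEO & $10^{-5}$ & $117$ & $7.8\times10^{-5}$ & $4.0\times10^{-10}$ & $0.529$ & $0.424$\\
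\hline\hline
\end{tabular}
\end{table}

In every row, the first-order guarantee is more than ten times smaller than both reported errors. The first-order plan has the same impulses as the Cartesian plan with exact forcing, for which~\cite{cwg} reports $1.69$~mm on S1. Theorem~\ref{thm:planner} adds gains that can be reused for every attitude, a guarantee over all geometries, and the higher orders. Oblateness, drag, and navigation error lie outside~\eqref{eq:eom}, and in flight they would exceed the smaller entries of the table.

\section{Conclusions}
\label{sec:conclusions}

For matched control, small separation, and $us\le d$, the least residual of an $m$-state model in the class of Section~\ref{sec:problem} has order $w_{m+1}$. Weighted quaternion monomials attain this order. Within the same class, the logarithmic model of~\cite{cwg} is order-optimal up to fourteen states when thrust coupling dominates. Fifteen states are necessary and sufficient to remove its attitude-induced residual.

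The same monomials give two-impulse planners with precomputed gains. For nondegenerate transfers below the threshold $\epsilon_*$, their terminal error on the nonlinear two-body dynamics has an explicit bound that decays geometrically with the order.

Three questions remain open. The first is the optimal residual for $m>26$ when $us\gg d$. The second is whether states that depend on the chief's orbit can lower the thresholds $m_N$. The third is how the constants of Theorem~\ref{thm:main} depend on $m$.

\appendix

\section{The Algebra Generated by the Tidal Dynamics}
\label{app:symplectic}

This appendix proves~\eqref{eq:density}. Here we write $(p,v)$ for $(\eta_p,\eta_v)$ and use the Poisson bracket
\[
\{H,h\}=\nabla_pH\cdot\nabla_vh-\nabla_vH\cdot\nabla_ph .
\]
Let $\mathfrak h$ be the space of quadratic forms $H(p,v)$ with $\{H,\cdot\}\in\mathfrak A$. By the Jacobi identity, $\mathfrak h$ is closed under the bracket.

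\emph{All quadratic forms occur.} Since $D=-\{\frac12\|v\|^2,\cdot\}$ and $N_{2,y}=\{V_{2,y},\cdot\}$, the space $\mathfrak h$ contains $\|v\|^2$ and $3(\hat y^\top p)^2-\|p\|^2$ for every unit vector $\hat y$. The latter forms span all $p^\top Pp$ with $P$ symmetric and trace-free. For symmetric $P$ and $P'$,
\begin{align*}
\{\tfrac12p^\top Pp,\tfrac12\|v\|^2\}&=v^\top Pp,&
\{\tfrac12p^\top Pp,v^\top Pp\}&=p^\top P^2p,\\
\{v^\top Pp,\tfrac12\|v\|^2\}&=v^\top Pv,&
\{v^\top Pp,v^\top P'p\}&=v^\top(PP'-P'P)p .
\end{align*}
Apply the first row with $P\ne0$ trace-free. Since $\operatorname{tr}P^2>0$, it follows that $\mathfrak h$ contains every quadratic form in $p$. The first column then gives $v^\top Pp$ and $v^\top Pv$ for every symmetric $P$. Commutators of symmetric matrices span the skew matrices, so the last identity gives the remaining mixed forms. Thus $\mathfrak h$ contains all quadratic forms.

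\emph{Action on polynomials.} The quadratic forms act on $\mathcal H_1$ as the standard representation of $\mathfrak{sp}(6,\R)$, and on $\mathcal H_k$ as its $k$th symmetric power. We use two standard results.

First, every symmetric power of the standard representation of $\mathfrak{sp}(6,\mathbb C)$ is irreducible~\cite[Lectures~16, 17, and~24]{fulton}. Hence the real modules $\mathcal H_0,\dots,\mathcal H_K$ are absolutely irreducible. They are pairwise non-isomorphic because their dimensions differ.

Second, suppose a unital algebra has finitely many pairwise non-isomorphic, absolutely irreducible modules of finite dimension. Then it maps onto the direct sum of their full matrix algebras, by the Jacobson density theorem~\cite[Chapter~XVII]{lang}. Applying this to the unital subalgebra of $\mathfrak A$ generated by the operators $\{H,\cdot\}$ proves~\eqref{eq:density}. \qed

\section{Proof of Proposition~\ref{prop:constants}}
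\label{app:kernels}

Along the reference, $\|G_I\|\le2n^2$ and $G_I\succeq-n^2I$.

\emph{Initial value problem.} Iterating the identity
\[
\Phi_{pv}(t,t')=(t-t')I+\int_{t'}^t(t-t'')\,G_I(t'')\,\Phi_{pv}(t'',t')\,dt''
\]
and then differentiating it gives
\[
\|\Phi_{pv}(t,t')\|\le\frac{\sinh\bigl(\sqrt2n(t-t')\bigr)}{\sqrt2n},\qquad
\|\partial_t\Phi_{pv}(t,t')\|\le\cosh\bigl(\sqrt2n(t-t')\bigr).
\]
Integration yields $n^2\|\mathcal K_0\|\le(\cosh(\sqrt2nT)-1)/2$ and the stated value of $\Lambda_v$.

\emph{Boundary value problem.} Let $\ddot\sigma=G_I\sigma+h$, and put $\ell=(\|\sigma\|^2+\varsigma^2)^{1/2}$ with $\varsigma>0$. The Cauchy--Schwarz inequality gives
\[
\ddot\ell\ge\sigma^\top\ddot\sigma/\ell\ge-n^2\ell-\|h\|_\infty .
\]
For $nT<\pi$, the Dirichlet Green function of $-d^2/dt^2-n^2$ on $[0,T]$ is
\[
\frac{\sin\bigl(n\min\{t,t'\}\bigr)\,\sin\bigl(n(T-\max\{t,t'\})\bigr)}{n\sin nT}\ge0 .
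\]
Its integral over $t'$ is $n^{-2}\bigl[\cos\bigl(n(t-T/2)\bigr)/\cos(nT/2)-1\bigr]$. Representing $\ell$ by this Green function and letting $\varsigma\to0$ gives
\begin{equation}
\|\sigma(t)\|\le\frac{\|\sigma(0)\|\sin n(T-t)+\|\sigma(T)\|\sin nt}{\sin nT}+\Bigl(\sec\frac{nT}{2}-1\Bigr)\frac{\|h\|_\infty}{n^2}.
\label{eq:comparison}
\end{equation}
An unforced solution that vanishes at both ends is therefore zero, so $\Phi_{pv}(T,0)$ is invertible. Applying~\eqref{eq:comparison} to $\mathcal K_1h$ gives $n^2\|\mathcal K_1\|\le\sec(nT/2)-1$. Applying it to $\sigma_1$ gives~\eqref{eq:excursion}. \qed

\end{document}
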